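\documentclass[aps,pra,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \hfill\rule{0.5em}{0.5em}}

\begin{document}

\title{A short proof of the capacity bound for optical receivers employing symbol-by-symbol coherent feedback and on-off photodetection}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider coherent-state communication over a pure-loss channel, with a receiver that adds a local field to each symbol and records whether any photon arrives. The local field is constant within a symbol and may depend on all earlier outcomes. A theorem of Chung, Guha and Zheng states that such a receiver obtains at most $\log(1/\E)-\log\log(1/\E)+O(1)$ nats per photon as the mean photon number per symbol $\E$ tends to zero, which is what direct detection achieves. We give a short, self-contained proof. The detected intensity is split into a direct term and a term containing the local field. Data processing shows that the latter is worth at most four nats per photon, and a tangent-line bound on the logarithm handles the former. The proof needs no induction on the alphabet and no quantum detection theory. It gives the constant $7$ in place of $O(1)$, for every $0<\E<1$ and every modulation alphabet.
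\end{abstract}

\maketitle

Suppose that a laser pulse in the coherent state $\ket{x}$, $x\in\mathbb{C}$, falls on an ideal photodetector. The number of photons registered is a Poisson variable of mean $|x|^2$. An \emph{on-off} detector reports only whether this number is positive, an event that we call a click. Channel loss merely rescales $x$, so we measure all amplitudes and energies at the receiver. Kennedy~\cite{Kennedy} proposed adding a local field of amplitude $l\in\mathbb{C}$ before detection, which changes the Poisson mean to $|x+l|^2$ and makes the outcome sensitive to the phase of $x$. Dolinar~\cite{Dolinar} showed that, if $l$ is steered continuously by the past photon arrivals, this front end distinguishes two coherent states as well as any quantum measurement can.

One may hope for a similar gain in coded communication. Let $\E\in(0,1)$ be the mean photon number per symbol, and define
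\be\label{eq:a}
a(\E)=\log\frac1\E-\log\log\frac1\E ,
\ee
where logarithms are natural. As $\E\to0$, the best quantum receiver obtains $\log(1/\E)+1+o(1)$ nats per photon~\cite{Giovannetti}, whereas direct detection ($l=0$) obtains $a(\E)+O(1)$~\cite{WW}. The main theorem of Chung, Guha and Zheng (Theorem~4 of~\cite{CGZ}) says that an on-off detector, with a local field updated once per symbol, is also limited to $a(\E)+O(1)$ nats per photon.

Their proof is an induction on the size of the alphabet. The base case is taken from an analysis of the optimal quantum measurement on two coherent states~\cite{CGZ16}. The inductive step merges all but one of the symbols into their centroid, using a concavity property that holds for small displaced amplitudes. A further argument passes from real to complex amplitudes. We know of no other proof of the theorem. Dolinar \emph{et al.}~\cite{DBEH} treat binary alphabets, and Wang and Wornell~\cite{WW} prove the converse for number-resolving detection without a local field. Rosati \emph{et al.}~\cite{Rosati} reduce adaptive receivers to single-symbol ones and then quote the single-symbol bound from~\cite{CGZ}. Wang and Liu~\cite{WangLiu} bound the information from any measurement of one mode by $\E[2+\log(G/\E)]$ when $|x|^2\le G$. This gives the second term of~\eqref{eq:a} only under a peak constraint $G=O(1/\log(1/\E))$, which the theorem does not impose.

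The purpose of this paper is to prove the theorem directly. Our starting point is the standard duality bound, which estimates mutual information by a relative entropy to a freely chosen output distribution~\cite{LM}; it was applied to the Poisson channel in~\cite{LSVW,WW}. We choose the output that the same receiver would produce from the vacuum if its detector had a small dark count. The step that makes the proof short is to split the detected intensity into two parts and compare them separately with the dark count and the local field. In Section~\ref{sec:single}, we use this splitting to obtain one inequality for a single symbol. In Section~\ref{sec:coded}, we sum the inequality over a codeword to obtain the theorem. In Section~\ref{sec:mixing}, we apply it to receivers that also mix the symbols with a bounded number of vacuum modes per symbol. Section~\ref{sec:conclusion} concludes. The whole proof of the theorem is in Appendices~\ref{app:split}--\ref{app:main}. It uses only Fano's inequality and the nonnegativity, additivity and data-processing properties of relative entropy~\cite{CT}.

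\section{Detection of a Single Symbol}\label{sec:single}

For $\alpha\ge0$, let $P_\alpha$ be the distribution of the on-off output when the Poisson mean is $\alpha$:
\be
P_\alpha(0)=e^{-\alpha},\qquad P_\alpha(1)=1-e^{-\alpha}.
\ee
We write
\be
d(\alpha\|\beta)=\sum_{y=0}^1P_\alpha(y)\log\frac{P_\alpha(y)}{P_\beta(y)}
\ee
for the relative entropy between two such distributions, with $0\log0=0$. With input $x$ and local field $l$, the Poisson mean is $|x+l|^2$. With vacuum input and a dark count of mean $\epsilon$, it would be $|l|^2+\epsilon$. The dark count is only a tool of the analysis, and the actual detector is noiseless.

Our first lemma removes the local field from the comparison.

\begin{lemma}[Effect of the Local Field]\label{lem:split}
Let $x,l\in\mathbb{C}$ and $\epsilon>0$, and put $s=\min\{|x|^2,|x+l|^2\}$. Then
\be\label{eq:split}
d\big(|x+l|^2\,\big\|\,|l|^2+\epsilon\big)\le d(s\|\epsilon)+4|x|^2 .
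\ee
\end{lemma}
\begin{proof}
Appendix~\ref{app:split}.
\end{proof}

The lemma comes from the expansion
\be
|x+l|^2=|x|^2+\big(|l|^2+2\,\mathrm{Re}(x\bar l)\big).
\ee
When the bracket is nonnegative, we can regard the photons as coming from two independent sources, and it can only help to observe the sources separately. The first source is what direct detection would see. The second carries a signal of size at most $2|x||l|$ in shot noise of variance $|l|^2$. Its signal-to-noise ratio is therefore at most $4|x|^2$, whatever the value of $l$.

That a shift of amplitude costs a bounded amount per unit energy is a known principle. It appears in the theory of logarithmic Sobolev inequalities as Rothaus's lemma~\cite{Rothaus}. It also appears in the work of Kunz \emph{et al.}~\cite{Kunz}, who separate the leading-order information of a fixed measurement on weak signals into a photon-counting part and a part worth at most two nats per photon. We do not need either result.

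It remains to bound the direct term.

\begin{lemma}[Direct Detection]\label{lem:direct}
For $s\ge0$ and $0<\epsilon<1$, we have $a(\epsilon)>0$ and
\be\label{eq:direct}
d(s\|\epsilon)\le\big(a(\epsilon)+2\big)s+\epsilon .
\ee
\end{lemma}
\begin{proof}
Appendix~\ref{app:direct}.
\end{proof}

The double logarithm is due to saturation of the detector. A click probability $p$ contributes about $p\log(p/\epsilon)$ nats, but requires at least $p+p^2/2$ photons on average. The ratio of these quantities peaks when $p$ is of order $1/\log(1/\epsilon)$, where it is $a(\epsilon)+O(1)$.

Since $s\le|x|^2$ in Lemma~\ref{lem:split}, the two lemmas give
\be\label{eq:key}
d\big(|x+l|^2\,\big\|\,|l|^2+\epsilon\big)\le\big(a(\epsilon)+6\big)|x|^2+\epsilon
\ee
for all $x,l\in\mathbb{C}$ and $0<\epsilon<1$.

\section{Coded Transmissions and Photon Efficiency}\label{sec:coded}

A message $M$, uniform over $e^{NR}$ values, is encoded into coherent states $\ket{X_1}\cdots\ket{X_N}$. The amplitudes lie in an alphabet $\mathcal{X}\subseteq\mathbb{C}$ and satisfy
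\be\label{eq:power}
\sum_{i=1}^N\mathbb{E}\big[|X_i|^2\big]\le N\E .
\ee
During the $i$-th symbol, the receiver applies a constant local field $l_i=l_i(Y_1^{i-1})$, which is an arbitrary function of its earlier outcomes $Y_1^{i-1}=(Y_1,\dots,Y_{i-1})$. Given the codeword and these outcomes, $Y_i\in\{0,1\}$ has distribution $P_{|X_i+l_i|^2}$. The message is then estimated from $Y_1^N$. Let $C_{\sf coherent}(\E)$ be the supremum of the rates $R$, in nats per symbol, for which the error probability can be made to vanish as $N\to\infty$.

\begin{theorem}\label{thm:main}
Let coherent states from any alphabet be sent subject to~\eqref{eq:power}, and be detected by an on-off detector with an adaptive local field that is constant within each symbol. Then, for every $0<\E<1$,
\be\label{eq:main}
\frac{C_{\sf coherent}(\E)}{\E}\le\log\frac1\E-\log\log\frac1\E+7 .
\ee
\end{theorem}
\begin{proof}
Appendix~\ref{app:main}.
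\end{proof}

Theorem~4 of~\cite{CGZ} follows by taking $\mathcal{X}$ finite, $\mathbb{E}[|X_i|^2]=\E$ for each $i$, and $\E\to0$. Because the constant in~\eqref{eq:main} is absolute, the alphabet may also grow with $N$ or with $1/\E$.

Feedback causes no extra work, for two reasons. First, the right side of~\eqref{eq:key} does not involve $l$. Second, it is affine in $|x|^2$. The second property matters because the symbols of a code are dependent, so the conditional mean energy of $X_i$ given the earlier clicks can be much larger than $\E$. An affine bound requires only the overall average~\eqref{eq:power}.

We have not tried to optimize the constant. The other two terms in~\eqref{eq:main} are known to be attained by on-off keying~\cite{CGZ,WW}. For completeness we record an explicit version, which is not used in the proof of the theorem.

\begin{lemma}[On-Off Keying]\label{lem:ook}
For $0<\E\le1/e$, a binary alphabet with $l_i=0$ achieves every rate below $\E\big(a(\E)-\frac12\big)$ under~\eqref{eq:power}.
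\end{lemma}
\begin{proof}
Appendix~\ref{app:ook}.
\end{proof}

In this range of $\E$, the feedback considered here thus improves on direct detection by at most $7.5$ nats per photon, while the gap to the best quantum receiver grows without bound as $\E\to0$.

\section{Generalization to Adaptive Mode Mixing}\label{sec:mixing}

Chung, Guha and Zheng also describe a receiver that processes the symbols jointly. It appends $K-N$ vacuum modes to the codeword and works in $K$ steps. In each step it passes the undetected modes through a network of beamsplitters and phase shifters, adds a local field to one output mode, and measures that mode with an on-off detector. Both the network and the local field may depend on the earlier outcomes. They conjecture that the photon efficiency is still at most $a(\E)+O(1)$, however large $K$ is. Inequality~\eqref{eq:key} covers the case in which $K/N$ is bounded.

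\begin{corollary}\label{cor:mixing}
Fix $\kappa\ge1$ and $0<\E<1$. With coherent-state inputs satisfying~\eqref{eq:power}, receivers of this kind with $K\le\kappa N$ achieve at most $a(\E)+\log\kappa+7$ nats per photon.
\end{corollary}
\begin{proof}
Appendix~\ref{app:mixing}.
\end{proof}

Apart from the explicit constant, the case $\kappa=1$ is due to Rosati \emph{et al.}~\cite{Rosati}, and any fixed $\kappa$ follows from their result by counting the vacuum modes as part of the codeword. The corollary does not settle the conjecture for unbounded $K/N$, because our comparison introduces a dark count in every detected mode.

\section{Conclusion}\label{sec:conclusion}

For coherent-state inputs and on-off detection, the capacity bound for symbol-by-symbol coherent feedback follows from the single inequality~\eqref{eq:key}. The local field accounts for at most four nats per photon in that inequality, and saturation of the detector accounts for the term $-\log\log(1/\E)$. Since the inequality holds for each pair $(x,l)$ separately, there is no need to optimize over alphabets, input distributions or feedback rules.

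\appendix

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

If $l=0$, then $s=|x|^2$ and~\eqref{eq:split} is immediate. Otherwise put $\nu=|l|^2>0$ and
\be
\mu=|x+l|^2-s=\max\big\{\nu+2\,\mathrm{Re}(x\bar l),\,0\big\}.
\ee
Replacing a negative number by $0$ brings it closer to $\nu$, so $|\mu-\nu|\le2|x||l|$.

The logical OR of independent bits with distributions $P_\alpha$ and $P_\beta$ has distribution $P_{\alpha+\beta}$. Apply this map to $P_s\times P_\mu$ and to $P_\epsilon\times P_\nu$. Data processing and additivity give
\be\label{eq:or}
d(s+\mu\,\|\,\epsilon+\nu)\le d(s\|\epsilon)+d(\mu\|\nu).
\ee
The on-off output is a function of the photon count, so $d(\mu\|\nu)$ is at most the relative entropy between Poisson distributions of means $\mu$ and $\nu$. Using $\log t\le t-1$, we get
\be
d(\mu\|\nu)\le\mu\log\frac\mu\nu-\mu+\nu\le\frac{(\mu-\nu)^2}{\nu}\le4|x|^2 .
\ee
Together with~\eqref{eq:or}, this proves~\eqref{eq:split}.

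\section{Proof of Lemma~\ref{lem:direct}}\label{app:direct}

Write $L=\log(1/\epsilon)>0$ and $a=a(\epsilon)=L-\log L$. Since $\log L\le L/2$, we have $a\ge L/2>0$. As $d(0\|\epsilon)=\epsilon$, we may assume $s>0$. Put $p=1-e^{-s}$. From $1-e^{-\epsilon}\ge\epsilon/2$,
\be\label{eq:ds}
\begin{split}
d(s\|\epsilon)&=p\log\frac{p}{1-e^{-\epsilon}}+e^{-s}(\epsilon-s)\\
&\le p\log\frac{2p}{\epsilon}+\epsilon .
\end{split}
\ee
By $\log t\le t-1$, $\log8<3$ and $L\le2a$,
\be
\log\frac{2p}{\epsilon}=a+\log8+\log\frac{pL}{4}\le a+2+\frac{ap}{2}.
\ee
Substituting this in~\eqref{eq:ds} gives
\be
d(s\|\epsilon)\le a\Big(p+\frac{p^2}{2}\Big)+2p+\epsilon .
\ee
Finally, $s=-\log(1-p)\ge p+p^2/2$, and~\eqref{eq:direct} follows.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a code, a feedback rule and $0<\epsilon<1$. The product
\be
Q(y_1^N)=\prod_{i=1}^NP_{|l_i(y_1^{i-1})|^2+\epsilon}(y_i)
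\ee
is a strictly positive probability distribution on $\{0,1\}^N$. We have
\be\label{eq:sum}
\begin{split}
I(X_1^N;Y_1^N)&\le\mathbb{E}\bigg[\log\frac{\Pr(Y_1^N|X_1^N)}{Q(Y_1^N)}\bigg]\\
&=\sum_{i=1}^N\mathbb{E}\Big[d\big(|X_i+l_i|^2\,\big\|\,|l_i|^2+\epsilon\big)\Big]\\
&\le\big(a(\epsilon)+6\big)N\E+N\epsilon .
\end{split}
\ee
In the first line, the right side exceeds the left by the relative entropy of the distribution of $Y_1^N$ with respect to $Q$. For the second line, we factor the ratio and average the logarithm of its $i$-th factor conditionally on $(X_1^N,Y_1^{i-1})$. The third line follows from~\eqref{eq:key} and~\eqref{eq:power}. (If the feedback rule uses private randomness, we apply~\eqref{eq:sum} conditionally on that randomness.)

Take $\epsilon=\E$. By Fano's inequality, the error probability $P_e$ satisfies
\be
\begin{split}
(1-P_e)NR&\le I(X_1^N;Y_1^N)+\log2\\
&\le\big(a(\E)+7\big)N\E+\log2 .
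\end{split}
\ee
Dividing by $N\E$, and letting $N\to\infty$ with $P_e\to0$, proves~\eqref{eq:main}.

\section{Proof of Lemma~\ref{lem:ook}}\label{app:ook}

Let $L=\log(1/\E)\ge1$. Send $X=1/\sqrt L$ with probability $\E L<1$, and $X=0$ otherwise, so that $\mathbb{E}[|X|^2]=\E$. Mutual information is the mean relative entropy of the posterior with respect to the prior, and a click identifies the nonzero symbol. Keeping only the contribution of a click, we find
\be
\begin{split}
I(X;Y)&\ge\E L\big(1-e^{-1/L}\big)\log\frac1{\E L}\\
&\ge\E\Big(1-\frac1{2L}\Big)a(\E)\ge\E\Big(a(\E)-\frac12\Big).
\end{split}
\ee
Here we used $1-e^{-t}\ge t-t^2/2$ and $0<a(\E)\le L$. By Shannon's coding theorem for a discrete memoryless channel with an average input cost, every rate below $I(X;Y)$ is achievable under~\eqref{eq:power}.

\section{Proof of Corollary~\ref{cor:mixing}}\label{app:mixing}

Given the codeword and the earlier outcomes, the undetected modes remain in a product of coherent states. Let $Z_j$ be the amplitude of the mode detected at step $j$, before the local field $l_j$ is added. It is a function of $(X_1^N,Y_1^{j-1})$, and $Y_j$ has conditional distribution $P_{|Z_j+l_j|^2}$. Passive networks create no energy, so $\sum_j|Z_j|^2\le\sum_i|X_i|^2$ for every sequence of outcomes. Repeating~\eqref{eq:sum} over the $K$ steps, with $Z_j$ as the detected amplitude, gives
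\be
I(X_1^N;Y_1^K)\le\big(a(\epsilon)+6\big)N\E+K\epsilon .
\ee
Take $\epsilon=\E/\kappa$. Then $K\epsilon\le N\E$ and $a(\epsilon)\le a(\E)+\log\kappa$, and Fano's inequality finishes the proof as before.

\begin{thebibliography}{99}

\bibitem{Kennedy}
R.~S. Kennedy, MIT Research Laboratory of Electronics Quarterly Progress Report \textbf{108}, 219 (1973).

\bibitem{Dolinar}
S.~J. Dolinar, MIT Research Laboratory of Electronics Quarterly Progress Report \textbf{111}, 115 (1973).

\bibitem{Giovannetti}
V.~Giovannetti, S.~Guha, S.~Lloyd, L.~Maccone, J.~H. Shapiro, and H.~P. Yuen, Phys. Rev. Lett. \textbf{92}, 027902 (2004).

\bibitem{WW}
L.~Wang and G.~W. Wornell, IEEE Trans. Inf. Theory \textbf{60}, 4299 (2014), arXiv:1401.5767.

\bibitem{CGZ}
H.~W. Chung, S.~Guha, and L.~Zheng, Phys. Rev. A \textbf{96}, 012320 (2017), arXiv:1610.07578.

\bibitem{CGZ16}
H.~W. Chung, S.~Guha, and L.~Zheng, IEEE Trans. Inf. Theory \textbf{62}, 5938 (2016), arXiv:1310.3793.

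\bibitem{DBEH}
S.~Dolinar, K.~M. Birnbaum, B.~I. Erkmen, and B.~Moision, in \emph{2011 International Conference on Space Optical Systems and Applications} (IEEE, 2011), pp. 269--278, arXiv:1104.2643.

\bibitem{Rosati}
M.~Rosati, A.~Mari, and V.~Giovannetti, ``The capacity of coherent-state adaptive decoders with interferometry and single-mode detectors,'' arXiv:1703.05701 (2017).

\bibitem{WangLiu}
Y.~Wang and R.~Liu, ``Three coherent states reveal a sharp limit on optical feedback,'' arXiv:2612.49890 (2027).

\bibitem{LM}
A.~Lapidoth and S.~M. Moser, IEEE Trans. Inf. Theory \textbf{49}, 2426 (2003).

\bibitem{LSVW}
A.~Lapidoth, J.~H. Shapiro, V.~Venkatesan, and L.~Wang, IEEE Trans. Inf. Theory \textbf{57}, 3260 (2011).

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006).

\bibitem{Rothaus}
O.~S. Rothaus, J. Funct. Anal. \textbf{64}, 296 (1985).

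\bibitem{Kunz}
L.~Kunz, M.~Jarzyna, W.~Zwoli\'nski, and K.~Banaszek, New J. Phys. \textbf{22}, 043010 (2020), arXiv:1911.06335.

\end{thebibliography}

\end{document}
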